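\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\RW}{\mathbf{K}_{\mathrm{RW}}}
\newcommand{\MTM}{\mathbf{P}_{\mathrm{MTM}}}
\newcommand{\lazy}{\mathbf{P}_{\mathrm{lazy}}}
\newcommand{\gap}{\mathrm{Gap}}
\newcommand{\Var}{\mathrm{Var}_{\pi}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\given}{\,|\,}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Rapid Mixing of Multiple-try Metropolis Algorithms\\
without Canonical Paths}
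\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiple-try Metropolis (MTM) algorithm draws $N$ trials at each iteration
and uses a weight function to propose one of them. Chang, Lee, Luo, Sang and
Zhou (2022) proved that, for unimodal targets on finite spaces, locally
balanced weights give a mixing time bound $N$ times smaller than the bound for
a single trial. We give a short, self-contained proof of their theorem. The
canonical path argument is replaced by the triangle inequality in
$\ell^2(\pi)$, and the separate analyses of selection and acceptance are
replaced by one union bound. The resulting estimate is non-asymptotic, contains
no path length, and holds under a weaker condition on $N$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Posterior distributions in Bayesian model selection live on finite spaces that
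are far too large to enumerate, and they are usually explored by Markov chain
Monte Carlo. The cost of doing so is governed by the mixing time. Polynomial
mixing time bounds for the Metropolis-Hastings (MH) algorithm are known for
variable selection~\cite{ywj}, community detection~\cite{zg} and structure
learning~\cite{zc}. A recurring hypothesis in this theory is that each model,
apart from the best one, has a neighbor of much larger posterior probability.

The multiple-try Metropolis (MTM) algorithm~\cite{llw} examines $N$ random
neighbors before it makes a proposal. Locally balanced weights, which originate
in~\cite{zanella}, were brought to MTM by Chang et al.~\cite{cllsz} and by
Gagnon et al.~\cite{gmz}. The main theorem of~\cite{cllsz} says that these
weights reduce the mixing time bound by a factor of $N$, as long as $N$ is not
too large. Later work showed that $N$ trials can never multiply the spectral
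gap by more than $N$~\cite{pz,cpw}, and~\cite{cpw} also compared MTM with its
large-$N$ limit under moment conditions on the weights.

The proof in~\cite{cllsz} has two parts. The first builds a path between every
pair of states, bounds the congestion of these paths by summing over ancestor
sets, and applies Sinclair's theorem~\cite{sinclair}. The second bounds the
probability of moving to the best neighbor. It does so by splitting this
probability into a selection factor and an acceptance factor, and it treats the
former by conditioning on how often the best neighbor is drawn. Sharper
versions of the first part are available. Zhou and Smith~\cite[Lemma~3]{zs}
remove the path length from the bound by giving the edges unequal lengths, and
Chang and Zhou~\cite{cz} use multicommodity flows, as well as a drift condition
for informed MH. The only proofs of the MTM theorem that we know of combine a
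path argument with the transition estimate of~\cite{cllsz}. This paper
simplifies both parts:
\begin{enumerate}[1)]
\item We bound the spectral gap with no paths or flows. Composition with the
best-neighbor map contracts every function that vanishes at the mode, and the
triangle inequality turns this into a Poincar\'e inequality.
\item We bound the transition probability in one step. The selection and
acceptance probabilities multiply to a single fraction, which is at least $1/2$
with probability at least $1/2$.
\item We deduce the theorem of~\cite{cllsz}, including its refinement without
the path length, with explicit constants and with an inequality in place of the
rate condition on $N$.
\end{enumerate}
The proof uses no result from the papers cited above. The two standard facts it
needs, Propositions~\ref{prop:mix} and~\ref{prop:kernel}, are proved here as
well.

\section{Preliminary}\label{sec:prelim}

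\subsection{Notation}

The setting is that of~\cite{cllsz}. The target $\pi$ is a strictly positive
probability distribution on a finite set $\cX$, with unique maximizer $x^*$ and
minimum value $\pmin$. Each state $x$ has a nonempty neighborhood
$\cN(x)\subseteq\cX\setminus\{x\}$, and $y\in\cN(x)$ if and only if
$x\in\cN(y)$. In particular $|\cX|\ge2$ and $\pmin\le1/2$. For $y\in\cN(x)$,
put $\RW(x,y)=1/|\cN(x)|$. These objects and the number of trials $N$ may
depend on a complexity parameter $p$, and asymptotic statements refer to
$p\to\infty$. For real functions on $\cX$, we write
$\langle f_1,f_2\rangle=\sum_x\pi(x)f_1(x)f_2(x)$ and
$\norm{f}^2=\langle f,f\rangle$.

\subsection{Multiple-try Metropolis algorithm}

A function $h\colon(0,\infty)\to(0,\infty)$ is \textit{balancing} if
$h(u)=uh(1/u)$ for all $u>0$. It defines the \textit{locally balanced weight
function}
\begin{equation}\label{eq:weight}
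w(y\given x)=h\left(\frac{\pi(y)\RW(y,x)}{\pi(x)\RW(x,y)}\right)
=h\left(\frac{\pi(y)\,|\cN(x)|}{\pi(x)\,|\cN(y)|}\right),
\qquad y\in\cN(x).
\end{equation}
From the state $x$, one iteration of MTM proceeds as follows.
\begin{enumerate}
\item Draw independent uniform trials $y_1,\dots,y_N$ from $\cN(x)$.
\item Choose an index $j$ with probability proportional to $w(y_j\given x)$,
and put $y=y_j$.
\item Draw independent uniform states $z_1,\dots,z_{N-1}$ from $\cN(y)$.
\item Move to $y$ with probability
\[
\min\left\{1,\
\frac{\sum_{i=1}^{N}w(y_i\given x)}
     {w(x\given y)+\sum_{i=1}^{N-1}w(z_i\given y)}\right\},
\]
and otherwise stay at $x$.
\end{enumerate}
We denote the resulting transition matrix by $\MTM$.

\subsection{Analysis on mixing time via the spectral gap}

Let $\bP$ be a transition matrix that is reversible with respect to $\pi$, and
let $\lazy=(\mathbf I+\bP)/2$. For fixed $\epsilon\in(0,1)$, the mixing time is
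\[
\tmix(\epsilon)=\max_{x\in\cX}\min\bigl\{t\ge0:
\norm{\lazy^t(x,\cdot)-\pi}_{\mathrm{TV}}\le\epsilon\bigr\}.
\]
The Dirichlet form of $\bP$ is
\begin{equation}\label{eq:dirichlet}
\cE(f)=\langle f,f-\bP f\rangle
=\sum_{\{x,y\}}\pi(x)\bP(x,y)\,\bigl(f(x)-f(y)\bigr)^2,
\end{equation}
where each unordered pair of states is counted once. The spectral gap
$\gap(\bP)$ is the minimum of $\cE(f)/\Var(f)$ over non-constant $f$. Its
relation to the mixing time is textbook material~\cite[Chapters~12--13]{lp}; a
proof of the following version is in Appendix~\ref{app:mix}.

\begin{proposition}\label{prop:mix}
If $\gap(\bP)>0$, then
$\displaystyle\tmix(\epsilon)\le\frac{2}{\gap(\bP)}
\log\frac{1}{\epsilon^2\pmin}$.
\end{proposition}

\section{Main result}\label{sec:main}

\subsection{The transition probability as a single fraction}

We start from an exact formula for $\MTM$. It is a rewriting of the detailed
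balance computation of Liu, Liang and Wong~\cite{llw}, and it is verified in
Appendix~\ref{app:kernel}.

\begin{proposition}\label{prop:kernel}
Fix $x\in\cX$ and $y\in\cN(x)$. Let $y_1,\dots,y_{N-1}$ be uniform on $\cN(x)$
and $z_1,\dots,z_{N-1}$ be uniform on $\cN(y)$, all independent, and set
\[
a=w(y\given x),\quad b=w(x\given y),\quad
A=\sum_{i=1}^{N-1}w(y_i\given x),\quad B=\sum_{i=1}^{N-1}w(z_i\given y).
\]
Then
\begin{equation}\label{eq:kernel}
\MTM(x,y)=\frac{N}{|\cN(x)|}\;
\mathbb E\left[\frac{a}{\max\{a+A,\;b+B\}}\right].
\end{equation}
Moreover, $\MTM$ is reversible with respect to $\pi$.
\end{proposition}

\subsection{A mixing time bound with explicit constants}

For $x\ne x^*$, fix a maximizer $g(x)$ of $\pi$ over $\cN(x)$, and put
$g(x^*)=x^*$. Under Condition~(i) below, every orbit $x,g(x),g^2(x),\dots$
reaches $x^*$. The bound of~\cite{cllsz} is stated in terms of the length
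$\ell(\Delta^*)$ of the longest path in an ensemble $\Delta^*$. This ensemble
joins two states along an orbit if one lies on the orbit of the other, and
otherwise along their two orbits through $x^*$. We need $\Delta^*$ only to
state that bound.

\begin{theorem}\label{thm:main}
Let $h$ be a non-decreasing balancing function and $p\ge2$. Let
$t_1,t_2,t_3,t_4$ be constants with $t_1<t_2$ and $0\le t_3\le t_4<t_2$. Put
\[
\cS(x)=\{y\in\cN(x):\pi(y)/\pi(x)>p^{t_1}\},\qquad
s_0=\max_{x\in\cX}|\cS(x)|,\qquad \theta=p^{t_4-t_2},
\]
and assume that
\begin{enumerate}[(i)]
\item every $x\ne x^*$ has a neighbor $y$ with $\pi(y)\ge p^{t_2}\pi(x)$;
\item $p^{t_3}\le|\cN(x)|\le p^{t_4}$ for every $x$;
\item $\displaystyle N\le\min\left\{
\frac{h(p^{t_2+t_3-t_4})}{h(p^{t_1+t_4-t_3})},\
\frac{p^{t_3}}{4s_0}\right\}$.
\end{enumerate}
Then the mixing time of $\MTM$ satisfies
\begin{equation}\label{eq:explicit}
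\tmix(\epsilon)\le\frac{8\,p^{t_4}}{N(1-\sqrt\theta)^2}
\log\frac{1}{\epsilon^2\pmin}.
\end{equation}
In particular,
\begin{equation}\label{eq:original}
\tmix(\epsilon)=O\left(\frac1N\,(p^{-t_4}-p^{-t_2})^{-1}\,
\ell(\Delta^*)\log\frac1{\pmin}\right),
\end{equation}
and the same holds with the factor $\ell(\Delta^*)$ deleted.
\end{theorem}

\begin{remark}[Relation to the original statement]
Theorem~1 of~\cite{cllsz} asserts~\eqref{eq:original} under (i), (ii) and the
assumption that $N$ is of smaller order than the minimum in (iii). That
assumption implies (iii) for all large $p$, so Theorem~\ref{thm:main} contains
it. The version without $\ell(\Delta^*)$ is Remark~1 of~\cite{cllsz}, where it
is obtained from~\cite[Lemma~3]{zs}.
\end{remark}

\begin{remark}[Dependence on the exponents]\label{rem:uniform}
The implied constant in~\eqref{eq:original}, with $\ell(\Delta^*)$ retained,
can be chosen to depend on $\epsilon$ alone. Indeed, \eqref{eq:explicit} also
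holds with $\ell(\Delta^*)/(1-\theta)$ in place of $(1-\sqrt\theta)^{-2}$; see
Appendix~\ref{app:uniform}. This matters only if $t_2-t_4$ is allowed to tend
to zero.
\end{remark}

\noindent\textit{Sketch of the proof.}
Full details are in Appendix~\ref{app:main}. If $f(x^*)=0$, then (i) and (ii)
give $\norm{f\circ g}\le\sqrt\theta\,\norm f$, and hence
$\norm{f-f\circ g}\ge(1-\sqrt\theta)\norm f$. The Dirichlet form is at least
$q\norm{f-f\circ g}^2$, where $q$ is the smallest probability of a move from
$x\ne x^*$ to $g(x)$. To bound $q$, take $y=g(x)$ in~\eqref{eq:kernel}. With
probability at least $1/2$, every term of $A$ and $B$ is at most $a/N$, and
then the denominator is at most $2a$. Thus $q\ge N/(4p^{t_4})$.

\section{Discussion}\label{sec:discussion}

\textbf{What is simplified.}
A path method compares $f(x)$ with $f(y)$ for all pairs of states, and must then
account for the load on each edge. Our argument compares $f$ with $f\circ g$
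only. The path ensemble, the congestion estimate and the path theorem are
therefore not needed, and neither are the edge lengths of~\cite{zs}. The
constant also improves: Lemma~\ref{lem:gap} has $(1-\sqrt\theta)^2$
where~\cite[Lemma~3]{zs} has $(1-\sqrt\theta)^3/2$. In the transition estimate,
the factor $N$ is supplied by the symmetry of the trials in~\eqref{eq:kernel}.
There is no need to compute the chance that $g(x)$ is drawn, to track its
multiplicity, or to estimate acceptance separately.

\medskip\noindent
\textbf{What is inherited.}
The map $g$, and the plan of reducing the spectral gap to the probabilities
$\bP(x,g(x))$, come from~\cite{ywj,zc,zs,cllsz}. The idea of restricting to
draws that avoid the sets $\cS(\cdot)$, and the bounds on the individual
weights, are from~\cite{cllsz}. Normalizing a function to vanish at the root is
the usual first step in bounding a spectral gap by a Hardy inequality on a
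tree; see~\cite{miclo} and~\cite[Lemma~2.2]{gns}.
Inequality~\eqref{eq:contract} below is the standard norm computation for a
composition operator, or equivalently for a weighted shift on a directed
tree~\cite{jjs}. Our contribution is the observation that this computation and
a direct estimate of~\eqref{eq:kernel} suffice for the whole theorem.

\appendix
\bigskip
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{A contraction method for proving the mixing time bound}

Appendices~\ref{app:mix} and~\ref{app:kernel} prove the two standard
propositions. The new argument is in Appendix~\ref{app:main}.

\subsection{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

\begin{proof}
Write $\gamma=\gap(\bP)$. Jensen's inequality and stationarity give
$\norm{\bP f}\le\norm f$, so $\gamma\le2$. If $f$ has mean zero, then
\[
\norm{\lazy f}^2
=\tfrac14\bigl(\norm f^2+2\langle f,\bP f\rangle+\norm{\bP f}^2\bigr)
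\le\norm f^2-\tfrac12\cE(f)\le e^{-\gamma/2}\norm f^2 .
\]
Fix $x$ and let $f_t=\lazy^t(x,\cdot)/\pi(\cdot)-1$. These functions have mean
zero, $\norm{f_0}^2\le1/\pmin$, and $f_{t+1}=\lazy f_t$ by reversibility. By
the Cauchy--Schwarz inequality,
\[
4\norm{\lazy^t(x,\cdot)-\pi}_{\mathrm{TV}}^2\le\norm{f_t}^2
\le e^{-\gamma t/2}/\pmin .
\]
For $t=\lfloor(2/\gamma)\log(1/(\epsilon^2\pmin))\rfloor$, the right side is at
most $e^{\gamma/2}\epsilon^2<4\epsilon^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

\begin{proof}
By the symmetry of the trials, $\MTM(x,y)$ is $N$ times the probability that
the last trial equals $y$, is selected, and is accepted. It equals $y$ with
probability $1/|\cN(x)|$. Given this and the other draws, it is selected and
accepted with probability
\[
\frac{a}{a+A}\min\left\{1,\frac{a+A}{b+B}\right\}
=\frac{a}{\max\{a+A,\;b+B\}},
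\]
which proves~\eqref{eq:kernel}. The balancing property says that
$\pi(x)a/|\cN(x)|=\pi(y)b/|\cN(y)|$, and the law of the maximum is unchanged
when $x$ and $y$ are exchanged. Hence $\pi(x)\MTM(x,y)=\pi(y)\MTM(y,x)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:gap}
Assume (i) and (ii). Let $\bP$ be reversible with respect to $\pi$, and let
$q=\min_{x\ne x^*}\bP(x,g(x))$. Then $\gap(\bP)\ge q\,(1-\sqrt\theta)^2$.
\end{lemma}

\begin{proof}
Adding a constant to $f$ changes neither $\cE(f)$ nor $\Var(f)$, so assume that
$f(x^*)=0$. If $g(x)=y\ne x^*$, then $x\in\cN(y)$ and
$\pi(x)\le p^{-t_2}\pi(y)$. For each $y$ there are at most $p^{t_4}$ such $x$,
and therefore
\begin{equation}\label{eq:contract}
\norm{f\circ g}^2=\sum_{y\ne x^*}f(y)^2\sum_{x:\,g(x)=y}\pi(x)
\le\theta\,\norm f^2 .
\end{equation}
By the triangle inequality, $\norm{f-f\circ g}\ge(1-\sqrt\theta)\norm f$. The
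pairs $\{x,g(x)\}$ with $x\ne x^*$ are distinct, since $x$ is the less probable
member of its pair. Keeping only these pairs in~\eqref{eq:dirichlet} gives
\[
\cE(f)\ge q\,\norm{f-f\circ g}^2\ge q\,(1-\sqrt\theta)^2\norm f^2
\ge q\,(1-\sqrt\theta)^2\,\Var(f).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:move}
Under the hypotheses of Theorem~\ref{thm:main},
$\MTM(x,g(x))\ge N/(4p^{t_4})$ for every $x\ne x^*$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:kernel} with $y=g(x)$. By~\eqref{eq:weight}, (i)
and (ii), we have $a=h(u)$ and $b=h(1/u)$ for some
$u\ge p^{t_2+t_3-t_4}>1$. Since $h$ is non-decreasing, $b\le a$.

By (ii), (iii) and a union bound, the probability that some $y_i$ lies in
$\cS(x)$ or some $z_i$ lies in $\cS(y)$ is at most $2Ns_0/p^{t_3}\le1/2$.
Outside this event, \eqref{eq:weight}, (ii) and (iii) show that each term of $A$
and of $B$ is at most
\[
h(p^{t_1+t_4-t_3})\le h(p^{t_2+t_3-t_4})/N\le a/N,
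\]
so that $\max\{a+A,\,b+B\}\le2a$. The expectation in~\eqref{eq:kernel} is thus
at least $1/4$, and $|\cN(x)|\le p^{t_4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas give $\gap(\MTM)\ge N(1-\sqrt\theta)^2/(4p^{t_4})$, and
Proposition~\ref{prop:mix} yields~\eqref{eq:explicit}. Since
$\theta\le2^{t_4-t_2}<1$ and $\pmin\le1/2$, the right side
of~\eqref{eq:explicit} is $O(N^{-1}p^{t_4}\log(1/\pmin))$. Finally,
$p^{t_4}\le(p^{-t_4}-p^{-t_2})^{-1}$ and $\ell(\Delta^*)\ge1$, which
gives~\eqref{eq:original} with or without $\ell(\Delta^*)$.
\end{proof}

\subsection{Proof of Remark~\ref{rem:uniform}}\label{app:uniform}

\begin{proof}
Let $\ell=\ell(\Delta^*)$. Since $\Delta^*$ contains the orbit from each
$x\ne x^*$ to $x^*$, we have $g^\ell\equiv x^*$. Suppose that $f(x^*)=0$, and
put $d=f-f\circ g$. Then $f=\sum_{k=0}^{\ell-1}d\circ g^k$, and every summand
vanishes at $x^*$. By~\eqref{eq:contract} and the Cauchy--Schwarz inequality,
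\[
\norm f\le\sum_{k=0}^{\ell-1}\theta^{k/2}\norm d
\le\sqrt{\frac{\ell}{1-\theta}}\;\norm{f-f\circ g}.
\]
Using this in the last display of the proof of Lemma~\ref{lem:gap} gives
$\gap(\bP)\ge q(1-\theta)/\ell$. Lemma~\ref{lem:move} and
Proposition~\ref{prop:mix} now yield
\[
\tmix(\epsilon)\le\frac8N\,(p^{-t_4}-p^{-t_2})^{-1}\,\ell(\Delta^*)
\log\frac1{\epsilon^2\pmin}.\qedhere
\]
\end{proof}

\end{document}
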